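# The limits of adaptation for exact confidence intervals in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FAB intervals of Hoff and Yu have exact frequentist coverage and adapt to a normal distribution of regression coefficients. We determine how much further exact intervals can adapt. First, we construct one procedure that has exact coverage at every parameter value and always returns intervals. Its average width approaches that of an oracle that knows the error variance and the whole empirical distribution of the coefficients. The design is fixed, and the root mean square correlation of the least-squares estimates must tend to zero at a moderate rate. Second, we characterize for every design when adaptation is free. With known variance, any $M$ exact procedures can be combined into one that is asymptotically as narrow as the best of them at every parameter value if and only if the largest $(\log M)^2$ eigenvalues of the correlation matrix of the estimates carry a vanishing share of its trace. For $p$ well-conditioned regressors the threshold is $\log M=o(\sqrt p)$.

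## 1 Introduction

An analysis of the model $\mathbf y\sim N_n(\mathbf X\beta,\sigma^2\mathbf I)$ usually ends in a table with one confidence interval per coefficient. Following Hoff and Yu (2019), we say that a procedure $C=(C_1,\dots,C_p)$ has *constant coverage* if

$$\Pr(\beta_j\in C_j(\mathbf y)\mid\beta,\sigma)=1-\alpha\quad\text{for all } j,\ \beta,\ \sigma. \tag{1}$$

Many procedures besides the $t$-intervals satisfy (1). Building on Pratt (1963) and Yu and Hoff (2018), Hoff and Yu chose among them using a normal prior fitted to the data, and called the result "frequentist, assisted by Bayes" (FAB). They proved that if the coefficients really are normally distributed, the expected width approaches that of the best interval based on $\hat\beta_j$ alone. They left other distributions open and identified an obstacle: for spike and slab priors their construction can return regions that are not intervals.

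This article asks how much can be learned from the data without giving up (1). Section 2 shows that, in suitable coordinates, finding the best interval for an arbitrary prior is a strictly convex problem. Section 3 turns the solution into an exact interval for unknown $\sigma$ and gives the two main results.

- One procedure is asymptotically optimal for all exchangeable distributions of the coefficients, under a moment condition (Theorem 4 and Corollary 1). The oracle it matches may use all of the data for each coefficient.
- The price of matching the best of $M$ arbitrary procedures is bounded above and below in terms of one spectral quantity of the design (Theorem 5).

Examples and a discussion follow in Sections 4 and 5. Proofs are in the appendix.

Several authors have used non-normal priors with exact coverage. Woody, Padilla and Scott (2022) estimate the prior nonparametrically for selected normal means. Cortinovis and Caron (2024) study FAB regions for fixed heavy-tailed priors. Sengupta and Janson (2024) exploit sparsity in regression by conditioning on the null sufficient statistic, a device we also use. To our knowledge, none of these gives optimality for an unknown non-normal distribution under a correlated design. The use of a hierarchical prior for a compound decision problem goes back to Robbins (1951); see Datta (1991) and Ignatiadis and Kankanala (2026) for independent observations. For dependent observations, Lee and Deb (2026) and Fan et al. (2026) estimate the prior, and Han and Zhang (2026) also bound squared-error regret against a coordinatewise oracle. Leung and Barron (2006) combine $M$ least-squares estimators at a price of order $(\log M)/p$ per coordinate. Theorem 5 shows that arbitrary confidence procedures behave differently.

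## 2 FAB intervals for an arbitrary prior

Fix $\alpha\in(0,1/2)$, and let $z_1=\Phi^{-1}(1-\alpha)$ and $z_2=\Phi^{-1}(1-\alpha/2)$. The positive constants $c_0,c_1$, and those hidden in $\lesssim$, depend only on $\alpha$. A *normal mixture* is the density of $\theta+\mathbf e$, where $\mathbf e$ is standard normal and $\theta$ is independent of $\mathbf e$ with any distribution.

We index the intervals $(a,b)$ of standard normal probability $1-\alpha$ by $\eta\in[-\infty,\infty]$. Set $b(\eta)=z_2+\eta$ if $\eta\ge0$ and $a(\eta)=-z_2+\eta$ if $\eta\le0$, and determine the other endpoint from $\Phi(b)-\Phi(a)=1-\alpha$. Then $a\le -z_1<z_1\le b$. Both functions are increasing and 1-Lipschitz, by symmetry and because $a'=\phi(b)/\phi(a)\le1$ for $\eta>0$.

Suppose $x\sim N(\theta,1)$. A *tilt* is a measurable function $\eta:\mathbb R\to[-\infty,\infty]$. It defines the exact confidence region

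$$C_\eta(x)=\{t: a(\eta(t))<x-t<b(\eta(t))\}.$$

This is Hoff and Yu's region with spending function $\Phi(a(\eta(t)))/\alpha$. Call a tilt *regular* if $t+\eta(t)$ is nondecreasing, and define

$$\gamma(\eta)=\int_{a(\eta)}^{b(\eta)}s\,\phi(s)\,ds .$$

**Theorem 1.** *Let $1\le K<\infty$, and identify tilts that agree almost everywhere in items 2 and 3.*

1. *$C_\eta(x)$ is an interval for every $x$ if and only if $\eta$ is regular.*
2. *On the tilts with $|\eta|\le K$, the expected width $\mathrm E_\theta|C_\eta(x)|$ is a strictly convex function of $\gamma\circ\eta$. The regular ones form a convex set in the coordinate $\gamma\circ\eta$.*
3. *For every normal mixture $g$, $\mathrm E_g|C_\eta(x)|$ has a unique minimizer among tilts with $|\eta|\le K$, and a unique minimizer among the regular ones.*

So with known variance the spending function of an interval may decrease, but only at a limited speed. The bound $K$ keeps every width below $2(K+z_2)$, and Lemma 3 in the appendix shows that it costs only $O(e^{-K^2/2})$.

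## 3 Adaptive FAB intervals for regression parameters

### 3.1 Construction

Let $\mathbf X$ have rank $p\le n-2$, and let $w_j^2$ be the $j$th diagonal entry of $(\mathbf X^\top\mathbf X)^{-1}$. Put

$$\mathbf x=(\mathbf X^\top\mathbf X)^{1/2}\hat\beta\sim N_p(\theta,\sigma^2\mathbf I),\qquad \theta=(\mathbf X^\top\mathbf X)^{1/2}\beta .$$

Let the unit vector $\mathbf v_j$ be the $j$th column of $(\mathbf X^\top\mathbf X)^{-1/2}$ divided by $w_j$. We write

$$x_j=\mathbf v_j^\top\mathbf x=\hat\beta_j/w_j,\qquad \theta_j=\mathbf v_j^\top\theta=\beta_j/w_j,\qquad \mathbf u_j=\mathbf x-x_j\mathbf v_j .$$

Then $x_j$ and $\mathbf u_j$ are independent. The matrix $\mathbf V=\sum_j\mathbf v_j\mathbf v_j^\top$ has the same eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ as the correlation matrix of $\hat\beta$. They sum to $p$, and

$$\rho=\|\mathbf V\|_F/p\in[p^{-1/2},1]$$

is the root mean square entry of that correlation matrix.

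We measure a procedure by its average expected width in standard errors,

$$R(\beta,\sigma;C)=\frac1p\sum_{j=1}^p\frac{\mathrm E_{\beta,\sigma}|C_j|}{w_j\sigma},$$

and write $R(\pi,\sigma;C)$ for the average over $\beta\sim\pi$. A *tilt system* $\eta$ consists of tilts $\eta_j(t;\mathbf u_j)$ that are jointly measurable in $(t,\mathbf u_j)$. Our results come in two versions, and in both the *competitors* know $\sigma$.

- In the *region version*, tilts need not be regular. The competitors are all measurable set-valued procedures with coverage $1-\alpha$ for every $\beta$ at the given $\sigma$.
- In the *interval version*, all tilts are regular. The competitors are the procedures $C_j=\sigma w_jC_{\eta_j}(x_j/\sigma)$, with no bound on $\eta$. By Theorem 1 these are all the interval procedures that a spending function depending on $\mathbf u_j$ can produce.

Let $R^*(\pi,\sigma)$ be the infimum of $R(\pi,\sigma;C)$ over competitors.

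Fix $K\ge1$. For a normal mixture $g$ on $\mathbb R^p$, let $\eta^g_j(\cdot\,;\mathbf u_j)$ be the minimizer from Theorem 1 for the conditional density of $x_j$ given $\mathbf u_j$ under $g$. The adaptive procedure has three steps.

1. Let $q=\lfloor(n-p)/2\rfloor$ and $\epsilon=\{\log(eq)/q\}^{1/2}\le1$. From two orthogonal $q$-dimensional subspaces of the residual space, form the usual variance estimates $\tilde\sigma^2$ and $\hat\sigma^2$. Let $\tau$ be the largest point of the grid $\{e^{i\epsilon}:i\in\mathbb Z\}$ not exceeding $\tilde\sigma e^{-\epsilon}$.
2. Take a working density $g_\tau$ for $\mathbf x/\tau$. This is a normal mixture chosen in advance for each grid point. Let $\eta_j(t)=\eta_j^{g_\tau}(t;\mathbf u_j/\tau)$.
3. Define $a_q,b_q$ like $a,b$, using the $t_q$ distribution in place of the normal. With $\xi=x_j/\tau$ and $\nu=\hat\sigma/\tau$, put

$$S(t)=\Big\{\nu^2+\frac{(\xi-t)^2}{q}\Big\}^{1/2},\qquad \hat\eta(t)=\frac{\eta_j(t)}{(1+K/\sqrt q)\max\{1,S(t)\}},$$

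$$\hat C_j=\tau w_j\,\big\{t:\ a_q(\hat\eta(t))<(\xi-t)/\nu<b_q(\hat\eta(t))\big\}. \tag{2}$$

**Theorem 2.** *The procedure (2) satisfies (1). Each $\hat C_j$ contains $\hat\beta_j$ and has $|\hat C_j|\lesssim Kw_j\hat\sigma$. In the interval version, $\hat C_j$ is always an interval. The same holds if step 2 uses any tilt systems $\eta^\tau$ bounded by $K$.*

Hoff and Yu (2019, Theorem 1) show that a nonmonotone spending function chosen independently of $(\hat\beta_j,\hat\sigma)$ gives a disconnected region with positive probability. Procedure (2) avoids this because its spending function also depends on $S(t)$.

### 3.2 Approximate optimality

For a density $f$ on $\mathbb R^p$ and a tilt system $\eta$, let $W(f,\eta)=p^{-1}\sum_j\mathrm E_f|C_{\eta_j}(x_j)|$. For normal mixtures $f,g$ and a positive semidefinite matrix $\mathbf B$, let

$$\ell=\log(f/g),\qquad J_{\mathbf B}(f,g)=\mathrm E_f[\nabla\ell^\top\mathbf B\,\nabla\ell].$$

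The best regular tilt solves a constrained problem on the whole line. Nevertheless, it remains nearly optimal for any density that is locally nearly proportional to $g$.

**Lemma 1.** *In either version, for all normal mixtures $f,g$ and every tilt system $\eta$ bounded by $K$,*

$$W(f,\eta^g)\le W(f,\eta)+e^{c_1K^2}\{J_{\mathbf V}(f,g)/p\}^{1/2}.$$

The next lemma plays the role that the regret inequality of Jiang and Zhang (2009) plays in one dimension. What matters is that it involves $\|\mathbf B\|_F$ instead of $\operatorname{tr}\mathbf B$, and makes no assumption on the mixing distributions.

**Lemma 2.** *For normal mixtures $f,g$ on $\mathbb R^p$,*

$$J_{\mathbf B}(f,g)\lesssim\|\mathbf B\|_F\,\{1+\mathrm{KL}(f\|g)\}\log(2p).$$

*If $f\le e^Lg$, then also $J_{\mathbf B}(f,g)\lesssim\|\mathbf B\|_F(1+L)$.*

Given $(\pi,\sigma)$ and a fixed $\tau\le\sigma$, let $f_\tau$ be the marginal density of $\mathbf x/\tau$. It is a normal mixture.

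**Theorem 3.** *Let $\pi$ be any prior, and let $D$ be the maximum of $\mathrm{KL}(f_\tau\|g_\tau)$ over grid points with $\tau\le\sigma\le e^3\tau$. In either version,*

$$R(\pi,\sigma;\hat C)-R^*(\pi,\sigma)\lesssim e^{-K^2/2}+e^{c_1K^2}\{\rho(1+D)\log(2p)\}^{1/2}+K^3\epsilon .$$

The divergence $D$ may tend to infinity, so one working density can serve a nonparametric family. Let $\Lambda$ be the largest eigenvalue of $\mathbf X^\top\mathbf X$. For every $\tau$, take $g_\tau$ to be the density of

$$(\mathbf X^\top\mathbf X/\Lambda)^{1/2}\zeta+s\,\mathbf e,\qquad \zeta_1,\dots,\zeta_p\mid G\overset{\text{iid}}\sim G,\qquad \log s\sim U[0,4]. \tag{3}$$

Here $G$ is a Dirichlet process with unit mass and standard Cauchy base measure, and $\zeta$, $s$ and $\mathbf e\sim N_p(0,\mathbf I)$ are independent.

For a vector $\beta$, let $\pi_\beta$ be the law of a uniformly random permutation of its entries. The oracle for $\pi_\beta$ knows $\sigma$ and all the values of the coefficients, but not their order. Put $\mu=\sqrt\Lambda\,\beta/\sigma$ and $\Omega=2p+\max_j|\mu_j|$. Let $N$ be the number of intervals $[i,i+1)$, $i\in\mathbb Z$, that contain an entry of $\mu$.

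**Theorem 4.** *With the working density (3), for every full-rank design, every $\beta$ and every $\sigma$, in either version,*

$$R(\pi_\beta,\sigma;\hat C)-R^*(\pi_\beta,\sigma)\lesssim e^{-K^2/2}+e^{c_1K^2}(\rho N\log^3\Omega)^{1/2}+K^3\epsilon .$$

**Corollary 1.** *Use (3) with $K^3=\max\{1,\log\min(q,1/\rho)\}$. Let $p\to\infty$ and $n-p\to\infty$. Let $\pi$ be any sequence of exchangeable priors such that one of the following holds:*

- *$\mathrm E\mu_1^2=O(1)$, and $\rho=O(p^{-r})$ for some $r>1/3$;*
- *$\mu_1$ is uniformly sub-Gaussian, and $\rho=O(\log^{-4}p)$.*

*Then $R(\pi,\sigma;\hat C)\le R^*(\pi,\sigma)+o(1)$ in either version.*

### 3.3 The limit of adaptation

Now suppose that $M\ge2$ exact procedures are available, built from any priors or algorithms. Reporting the one that looks narrowest need not preserve coverage. We ask instead for a single exact procedure $C$ with

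$$R(\beta,\sigma;C)\le\min_{k\le M}R(\beta,\sigma;C^k)+\delta. \tag{4}$$

For known $\sigma$, let $\Delta_M$ be the infimum of the $\delta\ge0$ such that, for any $M$ competitors, some competitor $C$ satisfies (4) at every $\beta\in\mathbb R^p$. Define $\Delta_M^{\mathrm u}$ in the same way for unknown $\sigma$: all procedures are regions satisfying (1), and (4) must hold at every $(\beta,\sigma)$. Let

$$\kappa_d=\frac{\lambda_1+\dots+\lambda_d}{p},\qquad d_M=\min\{p,\lceil\log^2M\rceil\},\qquad \kappa(M)=\kappa_{d_M}.$$

**Theorem 5.** *For every full-rank design and every $M\ge2$, in either version,*

$$\frac{\kappa(M)}{\log^2\{2/\kappa(M)\}}\ \lesssim\ \Delta_M\ \lesssim\ \kappa(M)^{c_0}.$$

*Hence, along any sequence of designs and values of $M$, $\Delta_M\to0$ if and only if $\kappa(M)\to0$. For unknown $\sigma$, the same lower bound holds for $\Delta^{\mathrm u}_M+q^{-1/2}$, and $\Delta^{\mathrm u}_M\lesssim\{\kappa(4Mn^2)+1/q\}^{c_0}$.*

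The square on $\log M$ comes from coding theory. In $d$ dimensions, a change of order $\sqrt d$ in the log-size of a random code takes it from decodable to indistinguishable from Gaussian noise (compare Polyanskiy, Poor and Verdú, 2010). Knowing which of $M$ lists contains $\theta$ can therefore reveal about $\log^2M$ of its coordinates. The proof uses nested random codes in the manner of Wyner (1975).

## 4 Examples

**Well-conditioned designs.** The eigenvalue $\lambda_1$ is at most the condition number of $\mathbf X^\top\mathbf X$, and $\rho^2\le\lambda_1/p$. A bounded condition number therefore gives $\rho\asymp p^{-1/2}$ and $\kappa(M)\asymp\min(1,\log^2M/p)$. Hoff and Yu take $\sigma^2\asymp n$ and $\Lambda=O(n)$, so that $\mu_j=O(|\beta_j|)$. Under this scaling, Corollary 1 covers every coefficient distribution with finite variance, including the usual spike and slab distributions. Theorem 5 gives the threshold $\log M=o(\sqrt p)$. The threshold is the same for unknown $\sigma$ if $n-p\to\infty$ and $\log n=o(\sqrt p)$.

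**Sparse coefficients.** Pratt (1961) showed that no exact procedure has expected width below

$$\omega_0=2\{(1-\alpha)z_1+\phi(z_1)\}$$

standard errors. At $\theta_j=m$ this value is attained by the tilt equal to $-\infty$ on $t<m$ and $+\infty$ on $t\ge m$, which we call *Pratt's interval at $m$*. Take a well-conditioned design with $p,\,n-p\to\infty$. Suppose that $\mu$ has at most $p^r$ nonzero entries, $r<1/2$, each polynomially bounded in $p$. Pratt's interval at 0, with its tilt clipped to $[-K,K]$, shows that $R^*(\pi_\beta,\sigma)\to\omega_0$. Since $N\le p^r+1$, Theorem 4 shows that the procedure of Corollary 1 attains this limit too.

**Comparisons with a baseline.** In a balanced one-way layout with baseline coding, the estimated contrasts have correlation $1/2$, so $\kappa(2)\ge1/2$. Here even two procedures cannot in general be combined for free, however many groups there are.

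## 5 Discussion

Under the conditions of Corollary 1, not knowing the distribution of the coefficients costs nothing asymptotically, and disconnected regions can always be avoided. The total gain is still limited by Pratt's bound, which is about 85% of the usual width at $\alpha=0.05$. In particular, no prior can make an exact procedure reproduce the relative width of 43% that Hoff and Yu observed for the intervals of Zhang and Zhang (2014).

Several questions remain. Theorem 5 locates the threshold exactly but does not give the rate of $\Delta_M$, and our constants are too large to be a numerical guide. The combined procedure in that theorem comes from a minimax argument. Procedure (2) is explicit, but it requires conditional densities under (3), for which we claim no efficient algorithm. Theorem 4 averages over the order of the coefficients. Finally, the interval version competes with intervals generated by spending functions. Competing with all exact procedures requires the region version.

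## Proofs

### Proof of Theorem 1

*Item 1.* If $\eta$ is regular, then $t+a(\eta(t))$ and $t+b(\eta(t))$ are nondecreasing, because $a$ and $b$ are increasing and 1-Lipschitz. So $C_\eta(x)$ is an intersection of two half-lines.

Conversely, suppose $t<t'$ and $t'+a(\eta(t'))<x<t+a(\eta(t))$. Then $x<t<t'$, and $C_\eta(x)$ contains $x$ and $t'$ but not $t$. So if all the regions are intervals, $t+a(\eta(t))$ is nondecreasing, and by symmetry so is $t+b(\eta(t))$. This gives $t+\eta(t)\le t'+\eta(t')$ when $\eta(t)$ and $\eta(t')$ are both nonnegative or both nonpositive. The only other nontrivial case is $\eta(t)>0>\eta(t')$. There $a\circ\eta$ has no downward jumps, so $\eta$ vanishes at an intermediate point, and the two previous cases combine.

*Item 2.* We use the classical argument for the completeness of two-sided tests (Ferguson, 1967). Suppose $0\le\varphi\le1$, $\int\varphi\phi=1-\alpha$ and $\int s\varphi(s)\phi(s)\,ds=\gamma(\eta)$ with $\eta$ finite. For $\delta\ne0$, let $l$ be the affine function that equals $e^{\delta s}$ at $a(\eta)$ and $b(\eta)$. Then

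$$\int(\varphi-1_{(a,b)})\,e^{\delta s}\phi(s)\,ds=\int(\varphi-1_{(a,b)})\,\{e^{\delta s}-l(s)\}\,\phi(s)\,ds\ge0, \tag{5}$$

since both factors are nonpositive inside $(a,b)$ and nonnegative outside. The inequality is strict unless $\varphi=1_{(a,b)}$ almost everywhere. Take $\varphi$ to be a convex combination of two acceptance indicators. This shows that $\Pr_\theta(t\in C_\eta)$ is strictly convex in $\gamma(\eta(t))$ for $t\ne\theta$. Integrating over $t$ gives the first claim.

The derivative $\gamma'$ is even and equals $(b-a)\phi(b)>0$ for $\eta\ge0$. With $m=(a+b)/2$ and $r=(b-a)/2$, for $\eta>0$,

$$(\log\gamma')'=\frac{1-\phi(b)/\phi(a)}{b-a}-b=-r-\int_0^m(1-e^{-2rs})\,ds .$$

Both $m\ge0$ and $r$ increase with $\eta>0$, so this expression is negative and decreasing. Thus $\gamma'$ is log-concave on $\mathbb R$. For $h>0$, the map $T_h:\gamma(\eta)\mapsto\gamma(\eta-h)$ has nondecreasing derivative $\gamma'(\eta-h)/\gamma'(\eta)$, so it is convex. Regularity says that $\gamma(\eta(t+h))\ge T_h\{\gamma(\eta(t))\}$ for all $t$ and $h>0$, and these constraints are convex.

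*Item 3.* Without regularity, minimize separately for each $t$. The regular tilts bounded by $K$ are compact under almost everywhere convergence, by Helly's theorem, and the objective is continuous by dominated convergence. Uniqueness follows from item 2. ∎

To make $\eta^g$ jointly measurable, take the smallest pointwise minimizer in the region version and the right-continuous minimizer in the interval version. The latter depends continuously on $\mathbf u_j$ in the Helly topology, by compactness and uniqueness.

### Proof of Theorem 2

Condition on $(\tau,\mathbf u_j)$. At the true value $t=\theta_j/\tau$, the ratio $(\xi-t)/\nu$ has the $t_q$ distribution. It is independent of $S(t)$, since the direction and length of a spherical normal vector are independent. It is therefore independent of $\hat\eta(t)$, which gives (1). The next two claims follow from $a_q<0<b_q$ and $|a_q(\hat\eta)|+|b_q(\hat\eta)|\lesssim K$.

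Let $m(t)=1/\max\{1,S(t)\}$. Since $S\ge\nu$ and $|S'|\le q^{-1/2}$, we have $m\le1/\nu$ and $|m'|\le q^{-1/2}/\nu$. For regular $\eta_j$ and $t<t'$, it follows that

$$\eta_j(t')m(t')-\eta_j(t)m(t)\ge-(t'-t)(1+K/\sqrt q)/\nu .$$

So $t/\nu+\hat\eta(t)$ is nondecreasing. The functions $a_q,b_q$ are increasing and 1-Lipschitz, so $t+\nu a_q(\hat\eta(t))$ and $t+\nu b_q(\hat\eta(t))$ are nondecreasing. Hence (2) is an interval. ∎

### Proof of Lemma 1

Fix $j$ and $\mathbf u_j$, and regard $f,g,\ell$ as functions of $x=x_j$. Put $k=K+z_2$, $r=3k$ and

$$H(x)=|C_{\eta^g}(x)|-|C_\eta(x)|,\qquad \bar g(x)=\int_{x-r}^{x+r}g,\qquad \bar f(x)=\int_{x-r}^{x+r}f .$$

For a tilt bounded by $K$, the width at $x$ lies in $[0,2k]$ and depends only on the tilt within distance $k$ of $x$.

Given $s<s'$, form a tilt that equals $\eta^g$ outside $[s,s']$. Inside, use $\eta$ in the region version. In the interval version, clip $t+\eta(t)$ to $[s+\eta^g(s),\,s'+\eta^g(s')]$ and subtract $t$. The clipped tilt is regular, bounded by $K$, and equal to $\eta$ on $[s+2K,s'-2K]$. So in both versions, except within distance $r$ of $s$ or $s'$, the new width is that of $\eta$ on $[s,s']$ and that of $\eta^g$ elsewhere. Optimality of $\eta^g$ gives

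$$\int_s^{s'}gH\le2k\{\bar g(s)+\bar g(s')\}.$$

The same argument covers infinite endpoints, with $\bar g(\pm\infty)=0$.

Let $\psi\ge0$ be locally Lipschitz with $\int\psi g<\infty$. Apply the last inequality to each component of $\{\psi>c\}$ and integrate over $c>0$. Each point is an endpoint of at most two components, so the area formula gives

$$\int\psi gH\le4k\int_0^\infty\sum_{x:\psi(x)=c}\bar g(x)\,dc=4k\int|\psi'|\,\bar g .$$

Take $\psi=(1-O)_+f/g$, where $O(x)=\int_{x-r}^{x+r}|\ell'|$. Where $O<1$ we have $(f/g)\bar g\le e\bar f$. Elsewhere $\psi'=0$ almost everywhere. Therefore

$$\begin{aligned}\int fH&\le2k\int fO+4ek\int\{|\ell'(x-r)|+|\ell'(x)|+|\ell'(x+r)|\}\,\bar f(x)\,dx\\&\lesssim k\int_{-2r}^{2r}\int|\ell'(x)|\,f(x+s)\,dx\,ds .\end{aligned}$$

Now integrate over $\mathbf u_j$. Joint convexity of $(y,z)\mapsto y^2/z$ gives $\int f(\mathbf x+s\mathbf v_j)^2/f(\mathbf x)\,d\mathbf x\le e^{s^2}$. By the Cauchy–Schwarz inequality,

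$$\mathrm E_fH\lesssim k\,r\,e^{2r^2}\{\mathrm E_f(\mathbf v_j^\top\nabla\ell)^2\}^{1/2}.$$

Average over $j$ and use concavity of the square root. ∎

### Proof of Lemma 2

Assume $\|\mathbf B\|_F=1$ and $D=\mathrm{KL}(f\|g)<\infty$. Write $\mathbf x=\theta+\mathbf e$ and $Q=\mathbf e^\top\mathbf B\mathbf e-\operatorname{tr}\mathbf B$. The chi-square moment generating function gives $\mathrm Ee^{|Q|/4}\le3$. Under the model $g$,

$$\mathbf s_g:=\nabla\log g=-\mathrm E_g[\mathbf e\mid\mathbf x],\qquad Q_g:=\operatorname{tr}(\mathbf B\nabla^2g)/g=\mathrm E_g[Q\mid\mathbf x].$$

Define $\mathbf s_f$ likewise, and let $\mathrm E$ denote expectation under the model $f$. The inequality $\mathrm Eh\le D+\log\mathrm E_ge^h$ and Jensen's inequality give

$$\mathrm E|Q_g|\lesssim1+D,\qquad \mathrm E\|\mathbf s_g\|^2\lesssim p+D. \tag{6}$$

Also $\mathrm E\|\mathbf s_f\|^2\le p$. The logarithm of a normal mixture and its first two derivatives grow at most polynomially, so we may integrate by parts in $\mathbf e$ given $\theta$. With $\bar\ell=\mathrm E[\ell\mid\theta]$, this yields

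$$-\mathrm E[\mathbf s_f^\top\mathbf B\mathbf s_g]=\mathrm E[\mathbf e^\top\mathbf B\mathbf s_g]=\mathrm E[Q_g-\mathbf s_g^\top\mathbf B\mathbf s_g],$$

$$-\mathrm E[\mathbf s_f^\top\mathbf B\nabla\ell]=\mathrm E[\mathbf e^\top\mathbf B\nabla\ell]=\mathrm E[Q(\ell-\bar\ell)].$$

Since $\nabla\ell=\mathbf s_f-\mathbf s_g$, these combine into

$$J_{\mathbf B}(f,g)=\mathrm EQ_g-\mathrm E[Q(\ell-\bar\ell)].$$

The first term is bounded in (6). For the second, $\mathrm Ee^{-\ell}=1$ gives $\mathrm E|\ell|\le D+2$ and $\mathrm E\ell_-^2\le2$. The Gaussian Poincaré inequality and (6) give $\mathrm E(\ell-\bar\ell)^2\lesssim p+D$. Splitting according to whether $|Q|\le T$,

$$\mathrm E|Q(\ell-\bar\ell)|\lesssim T(1+D)+e^{-T/16}(p+D)^{1/2}.$$

The choice $T=8\log(2p)$ proves the first claim. If $\ell\le L$, then $D\le L$ and $\mathrm E(\ell-\bar\ell)^2\le\mathrm E\ell^2\le L^2+2$. The Cauchy–Schwarz inequality proves the second. ∎

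### Proof of Theorem 3

We need two further lemmas. The first step of Lemma 3 is a conditional form of a reduction in Yu and Hoff (2018).

**Lemma 3.** *For every competitor $C$ at $\sigma$ and every $\tau\le\sigma$, there is a tilt system $\eta$ bounded by $K$, regular in the interval version, such that for all priors $\pi$,*

$$(\tau/\sigma)W(f_\tau,\eta)-R(\pi,\sigma;C)\lesssim e^{-K^2/2}.$$

*Proof.* Rescale so that $\sigma=1$. In the region version, let $\varphi(s)$ be the probability that $w_jt\in C_j$ given $\mathbf u_j$ and $x_j=t+s$. When $\theta_j=t$ the statistic $\mathbf u_j$ is complete, so $\int\varphi\phi=1-\alpha$ for almost every $\mathbf u_j$. Define $\eta_j(t;\mathbf u_j)$ by $\gamma(\eta_j)=\int s\varphi\phi$, and set it to zero on the exceptional set. By the Neyman–Pearson lemma a solution exists, and it is infinite only if $\varphi$ is already the corresponding indicator. By (5), this tilt system has no larger expected widths than $C$ at any $\beta$. In the interval version $C$ is already given by a tilt system.

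Next clip the tilts to $[-K,K]$, which preserves regularity. Any newly accepted $t$ has $z_1\le|x_j-t|\le|a(K)|$. So each width grows by at most $2\{1-\Phi(z_2+K)\}/\phi(z_2)\lesssim e^{-K^2/2}$.

Finally, the tilt $\eta'(t)=\eta(\tau t)$ is regular whenever $\eta$ is, because $\tau\le1$. Since $a<0<b$, we have $\tau C_{\eta'}(x/\tau)\subset C_\eta(x)$. ∎

**Lemma 4.** *If (2) is built from tilt systems $\eta^\tau$ bounded by $K$, then*

$$R(\pi,\sigma;\hat C)-\max_{\tau\le\sigma\le e^3\tau}(\tau/\sigma)W(f_\tau,\eta^\tau)\lesssim K^3\epsilon ,$$

*where the maximum is over grid points.*

*Proof.* Let $E$ be the event that $|\log(\tilde\sigma/\sigma)|\le\epsilon$ and $|\log(\hat\sigma/\sigma)|\le\epsilon$. Chernoff's bound gives $\Pr(E^c)\le4e^{-q\epsilon^2/2}\le4\epsilon$. Also $\mathrm E|\hat\sigma/\sigma-1|\lesssim\epsilon$. By Theorem 2, the event $E^c$ contributes $O(K\epsilon)$ to $R$.

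On $E$ we have $\tau\le\sigma\le e^{3\epsilon}\tau$ and $|\nu-1|\lesssim\epsilon$. An accepted $t$ has $|\xi-t|\lesssim K$, so $S(t)-1\lesssim K\epsilon$ and $|\hat\eta(t)-\eta_j(t)|\lesssim K^2\epsilon$. The $t_q$ and normal distribution functions differ by $O(q^{-1/2})$, so $|a_q-a|+|b_q-b|\lesssim\epsilon$ uniformly. Hence every accepted $t$ satisfies

$$a(\eta_j(t))-\delta<\xi-t<b(\eta_j(t))+\delta$$

for a nonrandom $\delta\lesssim K^2\epsilon$. If $\delta>1$ the lemma follows from $R\lesssim K$. Otherwise, given $(\tau,\mathbf u_j)$, the density of $\xi$ is a normal mixture, and enlarging the acceptance regions by $\delta$ increases the expected width by at most

$$2\delta\int\sup_{|s|\le K+z_2+1}\phi(t+s)\,dt\lesssim K\delta. \qquad ∎$$

To prove the theorem, take any competitor $C$. For each $\tau$ in Lemma 4, compare $\eta^{g_\tau}$ with the system from Lemma 3 by means of Lemma 1. Bound $J_{\mathbf V}$ by Lemma 2, using $\|\mathbf V\|_F=p\rho$. Then take the infimum over $C$. ∎

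### Proof of Theorem 4 and Corollary 1

By Theorem 3 it suffices to show that $D\lesssim N\log^2\Omega$.

Let $s_0=\sigma/\tau\in[1,e^3]$. In (3), the event $0\le\log(s/s_0)\le1/p$ has probability $1/(4p)$. On it, the density of $s\mathbf e$ is at least $e^{-1}$ times that of $s_0\mathbf e$. So we may set $s=s_0$ at a cost of $1+\log(4p)$ in the divergence. Dividing by $s_0$ changes the base measure to a Cauchy distribution with scale in $[e^{-3},1]$.

Let $Y$ be a random permutation of $\mu$ plus standard normal noise, with law $F$, and write $h_G=G*\phi$. Multiplying $Y$ by $(\mathbf X^\top\mathbf X/\Lambda)^{1/2}$ and adding independent $N(0,\mathbf I-\mathbf X^\top\mathbf X/\Lambda)$ noise gives the law of $\mathbf x/\sigma$. The same operation takes $h_G^{\otimes p}$ to the working model given $G$. By data processing and convexity, for any set $\mathcal E$ of distributions the remaining divergence is at most

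$$-\log\Pr(G\in\mathcal E)+\mathrm{KL}(F\|h^{\otimes p})+p\sup_{G\in\mathcal E}\mathrm{KL}(h\|h_G), \tag{7}$$

where $h(y)=p^{-1}\sum_j\phi(y-\mu_j)$ is the density of each $Y_i$.

For the middle term an elementary bound is enough; see Han and Niles-Weed (2024) for finer results. Given the first $p-r$ indices of the permutation, the density of the next $Y_i$ is the mean of the remaining $r$ functions $\phi(y-\mu_j)$. These form a sample without replacement, so at each $y$ their mean has expectation $h(y)$ and variance at most $r^{-1}h(y)\max_j\phi(y-\mu_j)$. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(F\|h^{\otimes p})\le\sum_{r=1}^p\frac1r\int\max_j\phi(y-\mu_j)\,dy\le2N(1+\log p).$$

For the other terms we match moments, as in Ghosal and van der Vaart (2001). Let $\delta=\Omega^{-8}$ and $k=\lceil\log_2(1/\delta)\rceil$. On each occupied unit interval, Carathéodory's theorem lets us replace the empirical distribution of $\mu$ by at most $k+1$ atoms with the same moments of orders $0,\dots,k$. The result $G'$ has $m\le N(k+1)$ atoms, all in $[-\Omega,\Omega]$. Taylor expansion about the midpoints, with $\|\phi^{(k+1)}\|_1\le\sqrt{(k+1)!}$, gives $\|h-h_{G'}\|_1\le2^{-k}\le\delta$.

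In the stick-breaking representation of $G$ (Sethuraman, 1994), the stick fractions are independent uniform variables and the atoms are independent draws from the base measure. Write $G'$ in the same form, with last fraction 1. Let $\mathcal E$ be the event that the first $m$ fractions are within $\delta/m$, and the first $m$ atoms within $\delta$, of those of $G'$. Then $-\log\Pr(\mathcal E)\lesssim m\log\Omega\lesssim N\log^2\Omega$.

On $\mathcal E$, draws from $G$ and $G'$ can be coupled to lie within $\delta$ of each other with probability at least $1-\delta$. So $\|h-h_G\|_1\le4\delta$. Moreover, $l=\{\log(h/h_G)\}_+$ satisfies $l(y)\lesssim\Omega^2+y^2$ and $\mathrm E_h\min(l,1)\lesssim\delta$. Since $l\le(1+l)\min(l,1)^{1/2}$, the Cauchy–Schwarz inequality gives $\mathrm{KL}(h\|h_G)\lesssim\Omega^2\sqrt\delta\le1/p$. Substituting in (7) proves the theorem.

For the corollary, note that $K\to\infty$, $K^3\epsilon\to0$, $e^{c_1K^2}=\rho^{-o(1)}$ and $K\lesssim\log^{1/3}p$. In the first case $\|\mu\|^2\le p\log p$ except with probability $O(1/\log p)$, and always $N\lesssim1+\|\mu\|^{2/3}$. In the second case $\max_j|\mu_j|$, and hence $N$, is $O(\sqrt{\log p})$ except with probability $O(1/p)$. Off these exceptional events the bound of Theorem 4 tends to zero uniformly, and on them $R\lesssim K$. An exchangeable $\pi$ is the mixture of the $\pi_\beta$ over $\beta\sim\pi$. Integrating gives $R(\pi,\sigma;\hat C)\le R(\pi,\sigma;C)+o(1)$, uniformly over competitors $C$. ∎

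### Proof of Theorem 5: upper bounds

Take $\sigma=1$, write $\kappa=\kappa(M)$, and let $\phi_\theta$ be the $N_p(\theta,\mathbf I)$ density. We claim that for any tilt systems $\eta^1,\dots,\eta^M$ bounded by $K$, there is another such system $\eta$ with

$$W(\phi_\theta,\eta)-\min_kW(\phi_\theta,\eta^k)\lesssim e^{c_1K^2}\kappa^{1/4}\quad\text{for all }\theta. \tag{8}$$

View the arrays $(\gamma\circ\eta_j)_j$ as elements of $L^2$ of a Gaussian measure on $(t,\mathbf u_j)$. By Theorem 1 they form a bounded convex set in either version. The set is closed, because monotonicity survives almost everywhere limits, so it is weakly compact. Each element has a measurable representative, which in the interval version can be taken regular for every $\mathbf u_j$: use the right-continuous version, and the zero tilt on the exceptional null set. Every representative has exact coverage. The function $W(\phi_\theta,\cdot)$ is convex and norm-continuous, and so weakly lower semicontinuous.

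For a function that is convex and lower semicontinuous on a compact convex set, and affine in a second argument, the minimum and supremum can be interchanged (Fan, 1953). It therefore suffices to prove (8) on average over an arbitrary finitely supported prior, with $\eta$ allowed to depend on that prior.

Split the prior according to the index $k$ attaining the minimum. Its marginal density becomes $g=\sum_k\varpi_kf_k$, with positive weights $\varpi_k$. By Lemma 1, the average of the left side of (8) for $\eta=\eta^g$ is at most

$$e^{c_1K^2}\Big\{\frac1p\sum_k\varpi_kJ_{\mathbf V}(f_k,g)\Big\}^{1/2}.$$

Write $\mathbf V=\mathbf V_1+\mathbf V_2$, where $\mathbf V_1$ contains the largest $d_M$ eigenvalues. The score of a normal mixture has second moment matrix at most $\mathbf I$ under that mixture, so

$$\sum_k\varpi_kJ_{\mathbf V_1}(f_k,g)\le4\operatorname{tr}\mathbf V_1=4p\kappa .$$

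If $\mathbf V_2\ne0$, then $d_M\ge\log^2M$ and $\|\mathbf V_2\|_F^2\le p\lambda_{d_M}\le p^2\kappa/d_M$. Since $f_k\le g/\varpi_k$, Lemma 2 gives

$$\sum_k\varpi_kJ_{\mathbf V_2}(f_k,g)\lesssim\|\mathbf V_2\|_F\sum_k\varpi_k\Big(1+\log\frac1{\varpi_k}\Big)\le\|\mathbf V_2\|_F(1+\log M)\lesssim p\sqrt\kappa .$$

This proves (8). With Lemma 3 it gives $\Delta_M\lesssim e^{-K^2/2}+e^{c_1K^2}\kappa^{1/4}$. Take $K^2=1+\log(1/\kappa)/(8c_1)$.

For unknown $\sigma$, fix a grid point $\tau$ and let $\sigma_i=\tau e^{i/n^2}$ for $0\le i\le3n^2$. Each $C^k$ is a competitor at $\sigma_i$, so Lemma 3 gives at most $4Mn^2$ systems $\eta^{k,i}$. Combine them into $\eta^\tau$ by (8), which remains true with any normal mixture in place of $\phi_\theta$. Use the systems $\eta^\tau$ in (2).

If $\sigma_i\le\sigma<\sigma_ie^{1/n^2}$, the density of $\mathbf y$ at $(\beta,\sigma_i)$ is at most $e^{1/n}$ times its density at $(\beta,\sigma)$. So $R(\beta,\sigma_i;C^k)\le e^{2/n}R(\beta,\sigma;C^k)$, and changing $\sigma_i$ to $\sigma$ changes $W(f_\tau,\eta^{k,i})$ by $O(K/n)$. Because $R(\beta,\sigma;\hat C)\lesssim K$, the factor $e^{2/n}$ also costs only $O(K/n)$. Lemma 4 now gives

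$$\Delta^{\mathrm u}_M\lesssim e^{-K^2/2}+e^{c_1K^2}\kappa(4Mn^2)^{1/4}+K^3\epsilon .$$

Choose $K$ as before, with $\max\{\kappa(4Mn^2),1/q\}$ in place of $\kappa$. ∎

### Proof of Theorem 5: lower bounds

Take $\sigma=1$ and omit it from the notation. We place priors on $\theta$ and regard $C_j$ as a region for $\theta_j$.

*Step 1: the cost of uncertainty.* In the scalar problem, the expected width is the integral over $t$ of the probability of accepting $t$. Using the most powerful one-sided test for each $t$ gives the minimum $\omega_0$. Let $\theta'<t<\theta\le\theta'+2$, $\delta=\theta-t$ and $\delta'=t-\theta'$, and let $\psi(s)$ be the probability of rejecting $t$ when $x=t+s$. Since $\int\psi\phi=\alpha$, the power lost at $\theta$ and $\theta'$, relative to the one-sided tests, totals

$$e^{-\delta^2/2}\!\int|1_{s>z_1}-\psi|\,|e^{\delta s}-e^{\delta z_1}|\,\phi\,ds+e^{-\delta'^2/2}\!\int|1_{s<-z_1}-\psi|\,|e^{-\delta's}-e^{\delta'z_1}|\,\phi\,ds .$$

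Restricting both integrals to $[z_1+1,z_1+2]$ shows that this is $\gtrsim\min(\delta,\delta')$. Integrating over $t$ gives $\mathrm E_\theta|C|+\mathrm E_{\theta'}|C|-2\omega_0\gtrsim(\theta-\theta')^2$.

By the first step of Lemma 3, we may apply this conditionally on $\mathbf u_j$. For every prior $\pi$ and every exact region procedure $C$,

$$R(\pi;C)-\omega_0\gtrsim\frac1p\sum_j\mathrm E\big[(\theta_j-\theta_j')^2\,1\{|\theta_j-\theta_j'|\le2\}\big], \tag{9}$$

where $\theta_j,\theta_j'$ are independent draws from the posterior given $\mathbf u_j$.

Let $\mathbf P$ project onto the span of the leading $d$ eigenvectors of $\mathbf V$, and put $h_j=\|\mathbf P\mathbf v_j\|^2\le1$. The $h_j$ average to $\kappa_d$. Under $\pi_0=N(0,\mathbf P)$, the posterior of $\theta_j$ given $\mathbf u_j$ is normal with variance $h_j/(2-h_j)\in[h_j/2,1]$. Hence

$$R(\pi_0;C)-\omega_0\gtrsim\kappa_d. \tag{10}$$

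*Step 2: two procedures.* Take $d=1$, and let $\theta$ be the leading unit eigenvector with a random sign, so that $\theta_j=\pm\sqrt{h_j}$. Two posterior draws of the sign differ with probability at least the Bayes error for the sign, which is at least $\Phi(-1)$. So the right side of (9) is $\gtrsim\kappa_1$. Pratt's intervals attain $\omega_0$ at either value of $\theta$. Thus $\Delta_M\ge\Delta_2\gtrsim\kappa_1$.

*Step 3: random codes.* Let $m\ge1$, $T=m\sqrt d$ and $I=(d/2)\log2$, and suppose $\log M\ge4T$. Draw $M$ lists, each of $N_0=\lceil e^{I-2T}\rceil$ independent points from $\pi_0$. Let $\pi_k$ be uniform on list $k$, and let $\bar\pi$ be the average of the $\pi_k$. Write $\bar f$ and $f_0$ for the marginal densities of $\mathbf x$ under $\bar\pi$ and $\pi_0$.

Let $\imath=\log\{\phi_\theta(\mathbf x)/f_0(\mathbf x)\}$, and let $\imath_j$ be the corresponding log ratio for $\mathbf u_j$. Under $\pi_0$, a coordinate with signal variance $v$ contributes $\frac12\log(1+v)+\{v/(1+v)\}^{1/2}ZZ'$ to such a ratio, with $Z,Z'$ independent standard normals. For $\mathbf x$ there are $d$ signal variances equal to 1. For $\mathbf u_j$ one of them is reduced to $1-h_j$. Since $\mathrm Ee^{sZZ'}=(1-s^2)^{-1/2}$, Chernoff's bound with $s=1/(2\sqrt d)$ gives

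$$\Pr(\imath>I+T)+\Pr(\imath_j\le I-T)\lesssim e^{-m/2}.$$

The union of the lists resembles $\pi_0$, by the soft covering argument (Han and Verdú, 1993). Split each term of $\bar f(\mathbf x)$ according to whether $\imath\le I+T$. Over the random lists, the part with $\imath\le I+T$ has variance at most $e^{I+T}f_0(\mathbf x)^2/(MN_0)\le e^{-T}f_0(\mathbf x)^2$. So

$$\mathrm E\|\bar f-f_0\|_1\le e^{-T/2}+2\Pr(\imath>I+T)\lesssim e^{-m/2}.$$

Each single list can be decoded from $\mathbf u_j$. Choose the first point of list $k$ with $\imath_j>I-T$, or zero if there is none. By Markov's inequality a wrong point passes this test with probability at most $e^{T-I}$. The average error probability under $\pi_k$ is thus at most $\Pr(\imath_j\le I-T)+(N_0-1)e^{T-I}\lesssim e^{-m/2}$.

Let $\check\theta_j$ be the decoded value of $\theta_j$ clipped to $[-m,m]$, and let $C_j^k$ be Pratt's interval at $\check\theta_j$. Then $C^k$ is a competitor in both versions. The width $(x_j+z_1-\check\theta_j)_++(\check\theta_j-x_j+z_1)_+$ is 1-Lipschitz in $\check\theta_j$. Its mean therefore exceeds $\omega_0$ by at most $\mathrm E|\check\theta_j-\theta_j|\lesssim me^{-m/2}$. We can thus fix lists for which

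$$\frac1M\sum_k\{R(\pi_k;C^k)-\omega_0\}+m\|\bar f-f_0\|_1\lesssim me^{-m/2}, \tag{11}$$

both terms being nonnegative.

Let $C$ be any exact procedure. Form $C'_j$ from $C_j$ inside $[-m,m]$ and the usual $z$-interval outside. Then $C'$ is exact, and

$$R(\pi_0;C')\le R(\bar\pi;C)+2m\|\bar f-f_0\|_1+O(e^{-m/2}).$$

Apply (10) to $C'$ and use (11). For constants $c_2,c_3>0$ depending only on $\alpha$,

$$\frac1M\sum_k\{R(\pi_k;C)-R(\pi_k;C^k)\}\ge c_2\kappa_d-c_3me^{-m/2}.$$

Some point of some list has at least this excess, so the right side is a lower bound for $\Delta_M$.

*Step 4: choice of $d$.* Let $\kappa=\kappa(M)$, let $m$ be a large constant multiple of $\log(2/\kappa)$, and put $d=\min\{d_M,\lfloor\log^2M/(16m^2)\rfloor\}$. Note that $\kappa_d/d$ is nonincreasing in $d$ and $d_M\le3\log^2M$. If $d\ge1$, then $\kappa_d\ge\kappa/(96m^2)$, and Step 3 gives $\Delta_M\gtrsim\kappa/m^2$ once the multiple is large enough. If $d=0$, then $\kappa_1\ge\kappa/(48m^2)$, and Step 2 gives the same bound.

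For unknown $\sigma$, replace $z_1$ in each Pratt interval by $\hat\sigma$ times the $1-\alpha$ quantile of $t_q$. The resulting procedures satisfy (1), and their expected widths at $\sigma=1$ change by $O(q^{-1/2})$. Every procedure satisfying (1) is exact at $\sigma=1$, so the bound holds for $\Delta_M^{\mathrm u}+q^{-1/2}$. ∎
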